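# Left-truncated and right-censored survival data with longitudinal covariates: a counterexample and a short proof of the corrected asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Wang (2012) state that a modified joint likelihood gives consistent, asymptotically normal and efficient estimation from left-truncated survival data with longitudinal covariates. This statement is false, so it has no proof at full strength. In an example satisfying their conditions, the true regression coefficient is 1, while its estimator eventually stays in a prescribed neighborhood of 0. We then prove a corrected theorem. Under explicit smoothness and design conditions, all the stated conclusions hold for a maximizer of the conditional likelihood. They also hold for the modified likelihood if the law of the random effects at entry is the same for all entry times. One short proof covers both cases. It needs empirical process theory only for monotone processes on an interval.

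## 1. Introduction

When a covariate of survival is measured intermittently and with error, a standard approach is to link the measurements and the hazard through random effects [Wulfsohn and Tsiatis (1997)]. For right-censored data, likelihood asymptotics in models of this kind were developed by Zeng and Cai (2005) and Dupuy, Grama and Mesbah (2006). Zeng and Lin (2010) give a general theory.

For left-truncated and right-censored (LTRC) data, the conditional likelihood integrates the random effects against their law among subjects who survive to the entry time. Su and Wang (2012) replace this law by one that does not depend on the entry time. They call the result the nonparametric maximum modified likelihood estimator (NPMMLE). Their Theorem 1 asserts its consistency, and their Theorem 2 its asymptotic normality and efficiency. We show that both assertions fail.

The mechanism of the failure is known in other settings. Van den Berg and Drepper (2016) study the bias from ignoring survivor selection in shared frailty models; see also Eriksson, Martinussen and Scheike (2015). Böhnstedt et al. (2023) exhibit this bias by simulation for the analogous likelihood in a joint frailty model. Crowther et al. (2016) account for delayed entry in parametric joint models. Our contribution on this point is a proof of inconsistency under the hypotheses of Su and Wang.

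We also prove a corrected theorem. From Murphy (1994, 1995) and the papers above we borrow the use of Helly's theorem with a Kullback–Leibler comparison, and the use of the Fredholm alternative. The usual route to normality then applies an infinite-dimensional Z-estimator theorem, after verifying a Donsker property for scores indexed by all nearby parameters and all directions. We need neither step. The score equation shows directly that the estimation error, normalized by its own size, is tight, and a Taylor expansion finishes the argument. The underlying compactness principle is familiar from the approximation of integral equations [Anselone (1971)]. In addition, a single argument gives both identifiability and nonsingularity of the information.

Section 2 defines the models and estimators. Section 3 states the corrected theorems, Section 4 gives the counterexample, and Section 5 locates the error in the published argument. The proofs are in the Appendix.

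## 2. Joint modeling under LTRC

### 2.1. The joint models

The study period is $[0,\tau]$. Su and Wang write it as $[\tau_1,\tau_2]$. Their hazard estimator vanishes at $\tau_1$, so consistency requires $\Lambda_0(\tau_1)=0$, and we take $\tau_1$ as the origin. Time integrals $\int_s^t$ are over $(s,t]$.

A member of the population has a random effect $A^*\in\mathbb R^q$ with density $f(a|\alpha)$. Given $A^*=a$, the survival time $Y^*$ has cumulative hazard

$$
H_\theta(t,a)=\int_0^t e_\beta(u,a)\,d\Lambda(u),\qquad e_\beta(u,a)=\exp\{\beta g(u)a\}.
$$

Here $g$ is a known row-vector function, $\gamma=(\beta,\alpha,\sigma^2)\in\mathbb R^d$ and $\theta=(\gamma,\Lambda)$.

The design $V$ of a subject consists of an entry time $T$, a censoring time $C\in(T,\tau]$ and planned visit times $s_j\in[T,\tau]$. In the population it is independent of $(A^*,Y^*)$. Its law is a nuisance parameter, and the law of the entry time is unrestricted. A subject is enrolled if alive at entry.

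We drop the stars for enrolled subjects and put $Z=\min(Y,C)$ and $\Delta=I(Y\le C)$. The visits with $s_j\le Z$ yield

$$
W=GA+\varepsilon,
$$

where $G$ has rows $g(s_j)$ and the errors are independent $N(0,\sigma^2)$ variables, independent of everything else. We observe $n$ independent copies of $O=(T,Z,\Delta,(s_j)_{s_j\le Z},W)$. Their law is $P$ and their empirical measure is $P_n$.

Given $V$, the random effect of an enrolled subject has density

$$
\pi_\theta(a|T)=\frac{f(a|\alpha)e^{-\kappa H_\theta(T,a)}}{\int f(a'|\alpha)e^{-\kappa H_\theta(T,a')}\,da'} \tag{2.1}
$$

with $\kappa=1$. We call this *model 1*. It is the sampling model of Su and Wang.

*Model 0* has the same law of $O$ given $(V,A)$, but has $\kappa=0$ in (2.1). Thus the random effects have density $f(\cdot|\alpha)$ at entry, whatever the entry time. The two laws agree if $\beta=0$ or $T\equiv0$.

### 2.2. The conditional and modified likelihoods

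Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density, and define

$$
k_\theta(O)=\log\int e_\beta(Z,a)^\Delta\, e^{H_\theta(T,a)-H_\theta(Z,a)}\,\phi_\sigma(W-Ga)\,\pi_\theta(a|T)\,da, \tag{2.2}
$$

$$
l_n(\theta)=P_n\big[\Delta\log(n\Lambda\{Z\})+k_\theta\big].
$$

Up to an additive constant, $nl_n$ is the conditional log likelihood if $\kappa=1$ and the modified log likelihood if $\kappa=0$.

Let $y_n(u)=P_nI(T<u\le Z)$, and let $m$ be the known lower bound on $e_\beta$ in (R2) below. We maximize $l_n$ over $\gamma$ in a compact set $S_\gamma$ and over nondecreasing step functions $\Lambda$ that jump only at the uncensored times, subject to

$$
\Lambda\{Z_i\}\le \frac{2}{m\,n\,y_n(Z_i)}. \tag{2.3}
$$

The maximum is attained because $e^{nl_n}$ is continuous on a compact set. Let $\hat\theta$ be any measurable maximizer.

For $\kappa=0$, the unrestricted maximizers already satisfy (2.3), so $\hat\theta$ is exactly the NPMMLE (Appendix A.1). For $\kappa=1$, the bound is part of our definition. Under model 1 it is almost surely inactive for all large $n$.

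## 3. Asymptotic properties

We use the following conditions.

**(R1)** The set $S_\gamma$ is compact, $\sigma^2>0$ on it, and $\gamma_0$ is an interior point. The function $\Lambda_0$ is finite and continuous on $[0,\tau]$.

**(R2)** The function $g$ has bounded variation, the number of visits is bounded, and all the densities $f(\cdot|\alpha)$ vanish outside one bounded set. We fix $m,M$ with $0<m\le e_\beta(u,a)\le M$ for $a$ in this set, $u\le\tau$ and $\gamma\in S_\gamma$.

**(R3)** On an open set containing the admissible values of $\alpha$, the map $\alpha\mapsto f(\cdot|\alpha)\in L^1$ is one-to-one and twice continuously differentiable. Its partial derivatives at $\alpha_0$ are linearly independent.

**(R4)** There is $t_0<\tau$ with $\int_{t_0}^\tau|g|\,d\Lambda_0>0$ such that the following event has positive probability: $T=0$, $C=\tau$, and the rows $g(s_j)$ with $s_j\le t_0$ form a matrix of rank $q$ with more than $q$ rows.

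Conditions (R1) and (R2) correspond to (C1), (C2) and (C5) of Su and Wang, and (R3) strengthens their (C6). The requirement $P(T=0,C=\tau)>0$ plays the role of their (C3) and (C4). It ensures that $y(u)=P(T<u\le Z)$ is bounded away from zero on $(0,\tau]$. The rest of (R4) is additional. Some such condition is necessary, because (C1)–(C6) allow $g\equiv0$, in which case $\beta$ does not enter the likelihood.

In the next two theorems, $\kappa$ is either 0 or 1, and **the same value is used in the model and in the likelihood**.

**Theorem 1 (Consistency).** *Under (R1)–(R4), almost surely,*

$$
|\hat\gamma-\gamma_0|+\sup_{t\le\tau}|\hat\Lambda(t)-\Lambda_0(t)|\to0 .
$$

Write $\|\varphi\|_v$ for the supremum norm of $\varphi$ plus its total variation. Let $H_p$ be the set of $(h_1,h_2,h_3)$ with $|h_1|,|h_2|,\|h_3\|_v\le p$. We identify $\theta$ with the function $h_1^{\top}(\alpha,\sigma^2)+h_2\beta+\int h_3\,d\Lambda$ on $H_p$.

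**Theorem 2 (Asymptotic normality and efficiency).** *Under (R1)–(R4), $\sqrt n(\hat\theta-\theta_0)$ converges weakly to a tight, centered Gaussian element of $\mathbb R^d\times l^\infty[0,\tau]$, and likewise in $l^\infty(H_p)$ for each $p<\infty$. The limit is unchanged if $\hat\alpha$ is centered at $E\hat\alpha$. The estimators $\hat\beta$, $\hat\alpha$, $\hat\sigma^2$ and $\hat\Lambda(t)$ are regular and semiparametrically efficient.*

## 4. A two-cohort example

The published theorems concern data from model 1 analyzed with $\kappa=0$. Take $q=1$, $g\equiv1$, $\tau=2$ and

$$
f(a|\alpha)\propto e^{\alpha b(a)},\qquad 0\le a\le1,
$$

where $b$ is continuous and strictly increasing. Let

$$
(\beta_0,\alpha_0,\sigma_0^2)=(1,0,1),\qquad S_\gamma=[-2,2]^2\times[1/2,2].
$$

The baseline hazard is a constant $L>0$ on $(0,1]$ and equals 1 afterwards. Entry occurs at time 0 or 1, with probabilities chosen so that a fraction $\omega\in(0,1)$ of the enrolled population has $T=0$. Censoring occurs only at the end of the study, so $C=\min(T+U,2)$ with $U\equiv2$. Two measurements are taken at entry.

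Conditions (C1)–(C6) of Su and Wang hold:

1. $S_\gamma$ is compact, with $\gamma_0$ in its interior.
2. $e^{-2}\le e^{\beta A}\le e^2$.
3. $P(T=0,Y\ge2)>0$.
4. $E\{e^AI(T<u\le Y)\}\ge P(T=0,Y\ge2)$ for $0<u\le2$.
5. $g$ is constant and there are two measurements.
6. $f$ is smooth in $\alpha$, with Fisher information $\operatorname{var}_\alpha b(A^*)>0$.

Conditions (R1)–(R4) hold as well.

**Theorem 3 (Inconsistency of the NPMMLE).** *Let the data follow model 1 as just specified, and let $\hat\theta$ be the NPMMLE.*

*(i) For every $L$, $\omega$ and $b$, almost surely,*

$$
\liminf_n\Big(|\hat\beta-\beta_0|+|\hat\sigma^2-\sigma_0^2|+\sup_{t\le 2}|\hat\Lambda(t)-\Lambda_0(t)|\Big)>0 .
$$

*(ii) Let $b(a)=a$ and $\omega=L^{-2}$. For each $\epsilon>0$ and all sufficiently large $L$, we have $\limsup_n|\hat\beta|\le\epsilon$ almost surely, although $\beta_0=1$.*

Either part contradicts both published theorems. In (i) we may choose $b(a)=-\log \Pr(\text{enrollment}\mid A^*=a)$. Then $f(\cdot|-1)$ is exactly the density of $A$ among enrolled subjects. So the failure persists when the family contains both the population law and the enrolled law.

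## 5. Conclusions and discussion

The published argument breaks at Lemma A.1 of Su and Wang and in Step 3 of their consistency proof. There the notation $E(\cdot\,|\,o_i)$ stands for two different averages. In the scores of the full likelihood it is the true conditional expectation, to which the tower property applies. In the scores of the modified likelihood it is a posterior mean computed from $f(a|\alpha)$ in place of (2.1), and the tower property fails. Appendix A.4 exhibits the discrepancy.

Restoring the selection factor in (2.1) removes the bias. Under (R1)–(R4) it also permits efficient estimation of the population parameter $\alpha$, which Su and Wang regard as unidentifiable.

Our results have two limitations. Like (C2), condition (R2) excludes untruncated Gaussian random effects. For $\kappa=1$, we make no claim about maximizers that violate (2.3).

## Appendix

### A.1. Likelihood and the score equations

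We write $\|\cdot\|$ for Euclidean norms, supremum norms, their sums and the induced operator norms. The letter $K$ denotes a constant that may change from line to line.

Let $\mathbb E$ be the Banach space of pairs $x=(x_\gamma,x_\Lambda)$, where $x_\gamma\in\mathbb R^d$ and $x_\Lambda$ is càdlàg on $[0,\tau]$ with $x_\Lambda(0)=0$. Let $\mathbb E_0$ be the separable subspace on which $x_\Lambda$ is continuous. A monotone function is a constant plus a mixture of indicators of intervals. Hence, for $x_\Lambda$ of bounded variation,

$$
\Big\|\int_0^\cdot\varphi\,dx_\Lambda\Big\|\le2\|\varphi\|_v\|x_\Lambda\|. \tag{A.1}
$$

Step functions are dense, so the integral and this bound extend to all of $\mathbb E$.

Call a process $X(u;O)$, indexed by an interval, *elementary* if it is a difference of two monotone processes with square integrable supremum norms. We use the same word for square integrable variables and for finite vectors of these objects. We need one standard fact.

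> **(E)** If $X$ is elementary, then $\|(P_n-P)X\|\to0$ almost surely, $\sqrt n(P_n-P)X$ converges weakly to a tight Gaussian process, and $E\|(P_n-P)X\|^2=O(1/n)$.

Indeed, let $X$ be nondecreasing with $|X|\le B$. For $s<t$,

$$
P\{X(t)-X(s)\}^2\le2P\{BX(t)\}-2P\{BX(s)\}.
$$

Partitioning the range of the monotone function $P\{BX(\cdot)\}$ gives $O(\epsilon^{-2})$ brackets of $L_2$-size $\epsilon$. So (E) follows from Theorems 2.4.1, 2.5.6, 2.14.2 and 2.14.5 of van der Vaart and Wellner (1996).

Let $\dot k_\theta=\partial k_\theta/\partial\gamma$. Let $\bar e_\theta(u)$ be the average of $e_\beta(u,a)$ with weights proportional to the integrand in (2.2). The derivative of $k_\theta$ in the direction $x$ is $\dot k_\theta^\top x_\gamma-\int R_\theta\,dx_\Lambda$, where, for $0<u\le\tau$,

$$
R_\theta(u)=I(T<u\le Z)\,\bar e_\theta(u)+\kappa I(u\le T)\Big\{\bar e_\theta(u)-\int e_\beta(u,a)\pi_\theta(a|T)\,da\Big\}. \tag{A.2}
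$$

Put $F_\theta=(k_\theta,\dot k_\theta,R_\theta)$. A prime on these quantities denotes the Fréchet derivative in $\theta\in\mathbb E$. In this subsection the values of $\kappa$ in the model and in the likelihood need not agree.

**Lemma A.1.** *Let $\theta\in\mathbb E$ with $\gamma\in S_\gamma$.*

*(a) There are a ball around $\theta$ and a square integrable $B(O)$ such that $\|F\|+\|F'\|\le B$ on the ball, and*

$$
\|F_{\theta+x}-F_\theta-F'_\theta x\|\le B\cdot o(\|x\|)
$$

*with a nonrandom $o(\cdot)$. The processes $F_\theta$ and $F_\theta'x$ are elementary.*

*(b) Outside one null set, $\|P_nF_{\theta_n}-PF_\theta\|\to0$ whenever $\theta_n\to\theta\in\mathbb E_0$. The same holds along subsequences.*

*Proof.* We can write

$$
k_\theta=\log\phi_\sigma(W)+\log\int e^{\chi_1}f(a|\alpha)\,da-\log\int e^{\chi_2}f(a|\alpha)\,da,
$$

where $\chi_2=-\kappa H_\theta(T,a)$ and

$$
\chi_1=\Delta\beta g(Z)a-H_\theta(Z,a)+(1-\kappa)H_\theta(T,a)+\frac{W^\top Ga-|Ga|^2/2}{\sigma^2}.
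$$

By (R2) and (A.1), the $\chi_j$ and their first three derivatives in $\theta$ are locally bounded by $K(1+|W|)$, uniformly in $a$. Both integrals are therefore at least $e^{-K(1+|W|)}$. The quotient rule and (R3) give the bounds in (a) with $B=Ke^{K|W|}$, which has all moments.

Both $R_\theta(u)$ and $(R'_\theta x)(u)$ have the form

$$
I(u\le Z)\Phi_1(g(u))-I(u\le T)\Phi_2(g(u)),
$$

where the $\Phi_j$ and their Lipschitz constants are bounded by $KB$. Such a process becomes nondecreasing after we add $KB\{\operatorname{Var}_{[0,u]}g+I(T<u)+I(Z<u)\}$, where $\operatorname{Var}$ is total variation. So it is elementary.

For (b), cover the admissible part of $\mathbb E_0$ by countably many of the balls in (a). Apply (E) to their bounds $B$, and to $F_\theta$ for $\theta$ in a countable dense set. The Lipschitz bound in (a) gives the assertion. ∎

Define

$$
N_n(t)=P_n\Delta I(Z\le t),\qquad N(t)=P\Delta I(Z\le t),\qquad r_0(u)=E\{I(T<u\le Z)e_{\beta_0}(u,A)\}.
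$$

The function $r_0$ has bounded variation and $my\le r_0\le My$. By the definition of the hazard, $dN=r_0\,d\Lambda_0$. By (E), $N_n\to N$ and $y_n\to y$ uniformly, almost surely.

The uncensored times are almost surely distinct. The derivative of $l_n$ in the jump at $Z_i$ is

$$
\frac1{n\Lambda\{Z_i\}}-P_nR_\theta(u)\Big|_{u=Z_i}.
$$

At $\hat\theta$ it vanishes if (2.3) is strict, and it is nonnegative otherwise. Therefore

$$
d\hat\Lambda=\frac{dN_n}{\hat r},\qquad \hat r=\max(P_nR_{\hat\theta},\,my_n/2). \tag{A.3}
$$

If $\kappa=0$, then $P_nR_\theta\ge my_n$, so $l_n$ strictly decreases in any jump that exceeds $1/\{mny_n(Z_i)\}$. This proves that (2.3) does not affect the NPMMLE.

When $\varrho=d\Lambda/d\Lambda_0$ is bounded away from 0 and $\infty$, put

$$
p_\theta(O)=\varrho(Z)^\Delta e^{k_\theta(O)}.
$$

This is the density of $O$ given $V$ in model $\kappa$. The dominating measure is $\Lambda_0$ on $(T,C]$ for $\Delta=1$ and a unit mass at $C$ for $\Delta=0$, combined with Lebesgue measure for $W$.

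**Lemma A.2.** *Almost surely, every subsequence of $\hat\theta$ has a further subsequence converging in norm to some $\theta^*\in\mathbb E_0$. Every such limit satisfies*

$$
\frac{d\Lambda^*}{d\Lambda_0}=\frac{r_0}{r^*},\qquad r^*=\max(PR_{\theta^*},\,my/2), \tag{A.4}
$$

$$
P\log p_{\theta^*}\ge P\log p_{(\gamma,\Lambda_0)}\qquad\text{for all }\gamma\in S_\gamma. \tag{A.5}
$$

*Proof.* By (A.3), the increments of $\hat\Lambda$ are eventually at most $K$ times those of $N_n$. Helly's theorem gives a pointwise convergent subsequence, along which we may assume that $\hat\gamma$ converges. The limit $\Lambda^*$ is continuous because $N$ is, so the convergence is uniform.

By Lemma A.1(b), $\hat r\to r^*$ uniformly. The function $r^*$ has bounded variation and is bounded away from zero. Thus (A.1) and (A.3) give (A.4), and also

$$
l_n(\hat\theta)=-\int\log\hat r\,dN_n+P_nk_{\hat\theta}\to-\int\log r^*\,dN+Pk_{\theta^*}.
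$$

The competitor $\bar\Lambda=\int_0^\cdot dN_n/r_0$ eventually satisfies (2.3) and converges uniformly to $\Lambda_0$. In the same way,

$$
l_n(\gamma,\bar\Lambda)\to-\int\log r_0\,dN+Pk_{(\gamma,\Lambda_0)}.
$$

Comparing the two limits proves (A.5). ∎

### A.2. Proof of consistency

Here and in A.3, the model and the likelihood have the same $\kappa$.

Call $x\in\mathbb E$ a *direction* if $dx_\Lambda=h_x\,d\Lambda_0$ with $h_x$ bounded and measurable. Consider the path $\theta_0+\epsilon x$, with the law of $V$ among enrolled subjects held fixed. Its score is

$$
S_x=\dot k_{\theta_0}^\top x_\gamma+\Delta h_x(Z)-\int R_{\theta_0}h_x\,d\Lambda_0 .
$$

For small $\epsilon$, the density along this path is at most $Ke^{-|W|^2/K}$. Together with the bounds $Ke^{K|W|}$ of Lemma A.1, this gives differentiability in quadratic mean and justifies the differentiations under the expectation below.

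**Lemma A.3.** *Let $x$ be a direction. Then $x=0$ in each of the following cases:*

*(a) $p_{\theta_0+x}=p_{\theta_0}$ almost surely, where $\gamma_0+x_\gamma\in S_\gamma$ and $\inf(1+h_x)>0$;*

*(b) $S_x=0$ almost surely.*

*Proof.* Call a function of $\theta$ *fixed* if it has equal values at $\theta_0$ and $\theta_0+x$ in case (a), or zero derivative at $\theta_0$ along $x$ in case (b). Smooth functions of fixed quantities are fixed. In either case, for almost every $V$, the conditional expectation given $V$ of every bounded function of $O$ is fixed.

Choose such a $V$ in the event of (R4). Let $W^\circ$ and $G^\circ$ be the measurements and the design matrix up to time $t_0$, and put $\nu_t(a)=e^{-H_\theta(t,a)}f(a|\alpha)$. For $t_0\le t\le\tau$, the quantity

$$
E_\theta\{I(Y>t)e^{iz^\top W^\circ}\mid V\}=e^{-\sigma^2|z|^2/2}\int e^{iz^\top G^\circ a}\nu_t(a)\,da
$$

is fixed. Comparing $z=0$ with a nonzero $z$ satisfying $z^\top G^\circ=0$ shows that $\sigma^2$ is fixed. Since $G^\circ$ has rank $q$, uniqueness of Fourier transforms shows that $\nu_t(a)$ is fixed for almost every $a$.

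On $\{f(a|\alpha_0)>0\}$ we have $\log(\nu_{t_0}/\nu_t)=\int_{t_0}^t\varrho e_\beta\,d\Lambda_0$. Taking rational $t$, we conclude that $\log\varrho(u)+\beta g(u)a$ is fixed for almost every such $a$ and $\Lambda_0$-almost every $u>t_0$. If $g(u)\ne0$, then $g(u)a$ is not constant on any set of positive Lebesgue measure. So $\beta$ is fixed, by (R4).

The density of $Y$ with respect to $\Lambda_0$ is also fixed almost everywhere on $(0,\tau]$. It equals

$$
\varrho(t)\int e_\beta(t,a)\exp\Big\{\int_t^\tau e_\beta(u,a)\varrho(u)\,d\Lambda_0(u)\Big\}\nu_\tau(a)\,da .
$$

The integral over $a$ is bounded away from zero. As $\beta$ and $\nu_\tau$ are fixed, its difference in case (a), or its derivative in case (b), is at most $K\int_t^\tau|h_x|\,d\Lambda_0$ in absolute value. Hence

$$
|h_x(t)|\le K\int_t^\tau|h_x|\,d\Lambda_0\qquad\text{for }\Lambda_0\text{-almost every }t .
$$

Gronwall's inequality gives $x_\Lambda=0$. Finally, $f(a|\alpha)=e^{H_\theta(\tau,a)}\nu_\tau(a)$ is fixed, and so is $\alpha$ by (R3). ∎

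*Proof of Theorem 1.* Take $\gamma=\gamma_0$ in (A.5). The equality case of the Kullback–Leibler inequality gives $p_{\theta^*}=p_{\theta_0}$ almost surely. By Lemma A.3(a), every limit in Lemma A.2 is $\theta_0$. ∎

### A.3. Proof of asymptotic normality and efficiency

Write $F_0,\dot k_0,R_0$ for the values at $\theta_0$. Define an elementary process $\xi$ and a bounded operator $\Gamma$ on $\mathbb E$ by

$$
\xi=\Big(\dot k_0,\ \frac{\Delta I(Z\le\cdot)}{r_0(Z)}-\int_0^\cdot\frac{R_0}{r_0}\,d\Lambda_0\Big),\qquad
\Gamma x=\Big(-P\dot k_0'x,\ x_\Lambda+\int_0^\cdot\frac{PR_0'x}{r_0}\,d\Lambda_0\Big).
$$

*Step 1. Invertibility of $\Gamma$.* Let $x$ be a direction and $\theta=\theta_0+\epsilon x$. Under $P_\theta$, we have $\bar e_\theta(u)=E_\theta\{e_\beta(u,A)\mid O\}$. So the second term of (A.2) has mean zero, and $P_\theta(\Delta=1,Z\in du)=P_\theta R_\theta(u)\,d\Lambda(u)$. Together with the mean-zero property of scores, this gives

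$$
P_\theta\dot k_\theta=0,\qquad P_\theta\Big\{\frac{\Delta I(Z\le t)}{r_0(Z)}-\int_0^t\frac{R_\theta}{r_0}\,d\Lambda\Big\}=0 .
$$

At $\epsilon=0$ we obtain $PR_0=r_0$ and $P\xi=0$. Differentiating at $\epsilon=0$ gives $\Gamma x=P(\xi S_x)$.

For a direction $w$ and an element $z\in\mathbb E$ of bounded variation, put

$$
\langle z,w\rangle=z_\gamma^\top w_\gamma+\int h_wr_0\,dz_\Lambda .
$$

The definition of $\xi$ and Fubini's theorem give

$$
\langle\xi,w\rangle=S_w,\qquad\langle\Gamma x,w\rangle=P(S_xS_w). \tag{A.6}
$$

Suppose $x\in\mathbb E$ and $\Gamma x=0$. The second component of this equation shows that $x$ is a direction. Then $PS_x^2=0$ by (A.6), and $x=0$ by Lemma A.3(b). By the Arzelà–Ascoli theorem, $\Gamma$ is the identity plus a compact operator. The Fredholm alternative now shows that $\Gamma$ has a bounded inverse.

*Step 2. Linearization.* Call a sequence $X_n$ of random elements of a normed space *tight* if, for each $\epsilon>0$, there is a finite set $\mathcal K$ with

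$$
\limsup_n\Pr\{\operatorname{dist}(X_n,\mathcal K)>\epsilon\}\le\epsilon .
$$

Outer probability is used where needed. The empirical processes in (E) are tight. Tightness is preserved by sums, bounded scalar factors, bounded linear maps and $o_P(1)$ perturbations. Approximating $X_n$ by the points of $\mathcal K$ proves the following.

> **(T)** Let $Q_n$ be random linear maps with $\|Q_n\|=O_P(1)$ and $Q_nx=o_P(1)$ for each fixed $x$. If $X_n$ is tight, then $Q_nX_n=o_P(1)$.

Put $v_n=\hat\theta-\theta_0$ and $\rho_n=\|v_n\|+n^{-1/2}$. By Theorem 1 and Lemma A.1(b), $P_nR_{\hat\theta}\to r_0\ge my$ uniformly, and $\hat\gamma$ is eventually interior. So eventually $\hat r=P_nR_{\hat\theta}$ and $P_n\dot k_{\hat\theta}=0$. Lemma A.1(a) and (E) give $\|\hat r-r_0\|=O_P(\rho_n)$. By (A.3),

$$
\hat\Lambda-\Lambda_0=\int_0^\cdot\frac{d(N_n-N)}{r_0}-\int_0^\cdot\frac{\hat r-r_0}{r_0\hat r}\,dN_n. \tag{A.7}
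$$

This identity shows that **$v_n/\rho_n$ is tight**. Its Euclidean part is bounded. The first term of (A.7), divided by $\rho_n$, is tight by (E). The second term, divided by $\rho_n$, has increments bounded by $O_P(1)$ times those of $N_n$. Since $N_n$ converges uniformly to a continuous function, this term is, with high probability, uniformly close to its linear interpolant on a fixed fine grid. That interpolant is bounded in probability in a finite-dimensional subspace of the continuous functions.

Apply Lemma A.1(a), and then (T) with $Q_n=(P_n-P)F_0'$ and $X_n=v_n/\rho_n$. This yields

$$
0=P_n\dot k_0+(P\dot k_0')v_n+o_P(\rho_n), \tag{A.8}
$$

$$
\hat r-r_0=(P_n-P)R_0+(PR_0')v_n+o_P(\rho_n). \tag{A.9}
$$

In particular, $(\hat r-r_0)/\rho_n$ is tight in the space of bounded Borel functions.

In the last term of (A.7), replace the denominator by $r_0^2$, at a cost of $O_P(\rho_n^2)$. Then replace $dN_n$ by $dN=r_0\,d\Lambda_0$. This costs $o_P(\rho_n)$, by (E) and (T) applied to

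$$
Q_n\varphi=\int_0^\cdot\varphi r_0^{-2}\,d(N_n-N).
$$

Substituting (A.9) and adjoining (A.8), we obtain

$$
\Gamma v_n=P_n\xi+o_P(\rho_n).
$$

Step 1 gives first $\rho_n=O_P(n^{-1/2})$, and then

$$
\sqrt n(\hat\theta-\theta_0)=\Gamma^{-1}\sqrt nP_n\xi+o_P(1). \tag{A.10}
$$

Weak convergence follows from (E). It carries over to $l^\infty(H_p)$, because the embedding of $\mathbb E$ is bounded and linear by (A.1).

*Step 3. Efficiency.* Let $\ell$ be a bounded linear functional on $\mathbb E$, such as $\ell(\theta)=\beta$. The function $\varphi(u)=\ell\Gamma^{-1}(0,I_{[u,\tau]})$ has bounded variation, because signed sums of indicators of disjoint intervals have norm at most one. For some vector $c$,

$$
\ell\Gamma^{-1}z=c^\top z_\gamma+\int\varphi\,dz_\Lambda .
$$

This holds for step functions by linearity, and in general by (A.1). Thus $\ell\Gamma^{-1}=\langle\cdot,w\rangle$ for the direction $w$ with $w_\gamma=c$ and $h_w=\varphi/r_0$.

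By (A.6) and (A.10), $\ell(\hat\theta)$ is asymptotically linear with influence function $S_w$. Moreover,

$$
P(S_wS_x)=\langle\Gamma x,w\rangle=\ell(x)\qquad\text{for every direction }x .
$$

The law of $V$ among enrolled subjects varies independently of $\theta$, because the law of the entry time is unrestricted. Its scores have the form $E\{\psi(V)\mid O\}$, and they are orthogonal to $S_w$ since $E(S_w\mid V)=0$.

Hence $S_w$ is a gradient of $\ell(\theta)$ and is itself a score. It is therefore the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient [van der Vaart (1998), Lemma 25.23].

*Step 4. Centering at $E\hat\alpha$.* It suffices to show that $nE|\hat\alpha-\alpha_0|^2$ is bounded. Uniform integrability and (A.10) then give $\sqrt n(E\hat\alpha-\alpha_0)\to0$.

Let $X_1,X_2,\ldots$ list the countably many elementary processes whose laws of large numbers were used in Lemmas A.1(b) and A.2. Include the bound $B$ at $\theta_0$. For $x$ in a countable dense subset of $\mathbb E_0$, also include

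$$
F_0'x\qquad\text{and}\qquad\Delta I(Z\le\cdot)\,(PR_0'x)(Z)/r_0(Z)^2 .
$$

Put $\eta_n=\|N_n-N\|+\|(P_n-P)F_0\|$. We claim that there is an integer $J$ such that, for every sample without tied event times,

$$
\max_{j\le J}\|(P_n-P)X_j\|\le1/J\quad\Longrightarrow\quad\|v_n\|\le J\eta_n .
$$

Otherwise there is a deterministic sequence of samples along which every $(P_n-P)X_j$ tends to zero, $v_n\neq0$ and $\eta_n=o(\|v_n\|)$. The proof of Theorem 1 gives $v_n\to0$ along this sequence. Repeat Step 2 with $\rho_n=\|v_n\|$ and ordinary limits. Both $P_n\xi$ and the first term of (A.7) are $O(\eta_n)=o(\rho_n)$. So the finite sets approximating $v_n/\rho_n$ can be taken in the chosen dense subset of $\mathbb E_0$, and the listed processes suffice for both uses of (T). We obtain $\Gamma v_n=o(\|v_n\|)$, which contradicts Step 1.

By (E) and Chebyshev's inequality, the premise of the claim fails with probability $O(1/n)$, and $E\eta_n^2=O(1/n)$. Since $S_\gamma$ is bounded, $E|\hat\alpha-\alpha_0|^2=O(1/n)$. This completes the proof of Theorem 2. ∎

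### A.4. Proof of the inconsistency of the NPMMLE

The likelihood now has $\kappa=0$, so $r^*=PR_{\theta^*}\in[my,My]$ in Lemma A.2. We take $m=e^{-2}$ and $M=e^2$.

We use an elementary fact. Reweighting a nondegenerate distribution by a positive, strictly increasing function strictly raises the mean of any strictly increasing function. This holds because two strictly increasing functions have positive covariance.

*Step 1. Proof of Theorem 3(i).* Suppose that the lower limit is zero at a sample point where Lemma A.2 holds. Then some $\theta^*=(1,\alpha^*,1,\Lambda_0)$ is a limit point. By (A.4), $PR_{\theta^*}=r_0$ almost everywhere. That is, for almost every $u\in(0,2)$,

$$
E\{I(T<u\le Z)\,D(O)\}=0,\qquad D(O)=\bar e_{\theta^*}-E(e^A\mid O). \tag{A.11}
$$

Here $\bar e_{\theta^*}$ does not depend on $u$. It is the mean of $e^a$ under the true posterior of $A$ reweighted by

$$
\exp\{\alpha^*b(a)+LTe^a\}.
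$$

On $\{T=0\}$, the variable $D$ therefore has the sign of $\alpha^*$. Only these subjects contribute to (A.11) for $u<1$, so $\alpha^*=0$. Then $D=0$ on $\{T=0\}$ and $D>0$ on $\{T=1\}$. This contradicts (A.11) for $1<u<2$.

*Step 2. Proof of Theorem 3(ii).* For $\theta=(\beta,\alpha,\sigma^2,\Lambda)$, put

$$
\zeta_\theta=\log\{p_\theta/p_{(0,\alpha,\sigma^2,\Lambda_0)}\}.
$$

By Lemma A.2, almost surely all limit points of $\hat\theta$ lie in the deterministic set

$$
\Theta_L=\{\theta:\ \gamma\in S_\gamma,\ e^{-4}\le\varrho\le e^4,\ P\zeta_\theta\ge0\}.
$$

It suffices to show that $\sup_{\Theta_L}|\beta|\to0$ as $L\to\infty$. Take any sequence $\theta_L\in\Theta_L$ with $L\to\infty$. Pass to a subsequence on which $\gamma_L$ converges and $c_L=\Lambda_L(2)-\Lambda_L(1)\to c\in[e^{-4},e^4]$. We must show that $\beta_L\to0$.

Let $\mu_{\gamma,w}$ be the probability on $[0,1]$ with density proportional to

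$$
\exp\{\alpha a+(w_1+w_2)a/\sigma^2-a^2/\sigma^2\}.
$$

From (2.2),

$$
e^{\zeta_\theta}=\varrho(Z)^\Delta e^{\Lambda_0(Z)-\Lambda_0(T)}\int\exp\big[\Delta\beta a-e^{\beta a}\{\Lambda(Z)-\Lambda(T)\}\big]\,\mu_{\gamma,W}(da).
$$

Hence $|\zeta_{\theta_L}|\le KL$ on $\{T=0\}$ and $|\zeta_{\theta_L}|\le K$ on $\{T=1\}$, with $K$ independent of $L$. Since $\omega=L^{-2}$, the cohort with $T=0$ contributes $O(1/L)$ to $P\zeta_{\theta_L}$.

Given $T=1$, the true density of $A$ is proportional to $\exp(-Le^a)$, so $A\to0$ in probability. The law of $O$ given $T=1$ and $A=a$ does not depend on $L$ and is continuous in $a$ in total variation. Thus the law of $O$ given $T=1$ converges in total variation to the law $Q$ obtained at $a=0$. Under $Q$, the vector $W$ is standard normal and independent of $(Z,\Delta)$, and the hazard on $(1,2]$ is 1. It follows that

$$
0\le P\zeta_{\theta_L}=Q\zeta_{\theta_L}+o(1).
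$$

For fixed $W$ and $T=1$, the function $e^{\zeta_{\theta_L}}$ is the density of the working conditional law of $(Z,\Delta)$ with respect to its law under $Q$. Pinsker's inequality, applied to the event $\{\Delta=0\}$, gives

$$
-Q\zeta_{\theta_L}\ge2\,Q\Big[\int\exp(-c_Le^{\beta_La})\,\mu_{\gamma_L,W}(da)-e^{-1}\Big]^2 .
$$

Let $\gamma=(\beta,\alpha,\sigma^2)$ be the limit of $\gamma_L$. Bounded convergence and continuity in $w$ give

$$
\int\exp(-ce^{\beta a})\,\mu_{\gamma,w}(da)=e^{-1}\qquad\text{for every }w .
$$

If $\beta\ne0$, the integrand is strictly monotone in $a$, so the left side is strictly monotone in $w_1+w_2$. Therefore $\beta=0$. ∎
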